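# Stochastic Multiplicative Weights Updates Can Mix Forever in General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-sum games, agents who run the multiplicative weights update (MWU) with a fixed learning rate against sampled actions end up playing nearly pure strategies almost all of the time. We show that this can fail in general-sum games. We give a 2-agent game without payoff ties in which, for every sufficiently small learning rate and an open set of initial strategies, the dynamics are positive recurrent in the interior of the strategy space. In a 3-agent family we locate the exact transition between the two behaviors, which does not depend on the learning rate or the initial strategies. Simultaneous updating is essential: agents who take turns become nearly pure in every rational game without ties.

| | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
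| $j=-5$ | $-5,\ 60$ | $-15,\ -20$ | $15,\ 20$ | $5,\ -60$ |
| $j=-3$ | $-3,\ 37$ | $-9,\ -11$ | $9,\ 11$ | $3,\ -37$ |
| $j=-1$ | $-1,\ 10$ | $-3,\ -6$ | $3,\ 6$ | $1,\ -10$ |
| $j=1$ | $1,\ -14$ | $3,\ 2$ | $-3,\ -2$ | $-1,\ 14$ |
| $j=3$ | $3,\ -35$ | $9,\ 13$ | $-9,\ -13$ | $-3,\ 35$ |
| $j=5$ | $5,\ -60$ | $15,\ 20$ | $-15,\ -20$ | $-5,\ 60$ |

*Figure 1: A Game in Which Stochastic MWU Keeps Mixing (Theorem 1). Each Entry Lists $u_1$ and $20u_2$.*

## 1 Introduction

MWU with a fixed learning rate tends to push agents toward extreme strategies. In zero-sum games its deterministic orbits diverge to the boundary [3]. Bailey, Nagarajan and Piliouras [2] studied the version in which agents sample their actions and update against the sample. For 2-agent zero-sum games with distinct payoffs and a small learning rate, they showed that every stationary distribution of this Markov chain is carried by the pure profiles.

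Later work suggests that the zero-sum assumption might be a convenience of the proof. Engel and Piliouras [9] reach a similar conclusion for a stochastic replicator equation in zero-sum games. Cauvin, Legacci and Mertikopoulos [5] show that under continuous-time payoff shocks, in *every* finite game, each agent returns infinitely often to the vicinity of a pure strategy. Moreover, the noiseless continuous-time dynamics preserve volume in every game, so no interior set is asymptotically stable [11].

Interior stationary distributions are known for strongly monotone games [13], but that class excludes finite games, whose payoffs are linear in an agent's own strategy. D'Andrea, Gensbittel and Renault [8] study the sampled chain in general games, with a focus on its possible limits and on strict equilibria. These results leave the following question unanswered.

*Does stochastic MWU drive agents to pure strategies in every game without ties? Or can a game hold them in the interior forever?*

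**Our results and techniques.** The second alternative occurs, already with two agents and arbitrarily small learning rates (Theorem 1). In the game of Figure 1 the chain is positive recurrent on a set of fully mixed profiles. Uniformly in time, the probability of being within $\epsilon$ of the boundary is polynomially small in $\epsilon$. To our knowledge, this is the first example of an interior stationary distribution for sampled MWU in a game without ties.

The initial strategies in that example must be matched to the learning rate. With three agents no tuning is needed. Let two rivals play Matching Pennies for a large stake, and let each play a coordination game with a common friend for a smaller stake. The agents mix forever if the three stakes satisfy the strict triangle inequality, and become pure if the inequality is reversed (Theorem 2). Finally, all such examples disappear when agents update one at a time (Theorem 3).

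Our starting point is the Hamiltonian view of Bailey and Piliouras [4], who show that discretization cannot decrease a conserved energy with convex sublevel sets. We use energies whose sublevel sets are not convex. Cheung and Piliouras [6] and Cheung and Tao [7] showed that MWU locally expands volume in zero-sum games and contracts it in coordination games. Our task is to turn local contraction into a global return from infinity. For this we build Lyapunov functions with bounded correction terms, following the general methods of [10, 12, 14].

## 2 Preliminaries & Model

### 2.1 Normal Form Games

Agent $i\in\{1,\dots,N\}$ has a finite set $\mathcal S_i$ of pure strategies and a payoff function $u_i$. The set of mixed profiles is $\mathcal X$. A game is *rational* if its payoffs are rational. It is *tie-free* if $u_i(s_i,s_{-i})\ne u_i(s_i',s_{-i})$ whenever $s_i\neq s_i'$. Some such condition is needed, since an agent who is always indifferent never moves.

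Adding a function of $s_{-i}$ to $u_i$ does not affect the dynamics below. In this way all payoffs of a tie-free game can be made distinct, as [2] requires.

### 2.2 Stochastic MWU

In round $t$ the agents independently draw $s_i^t\sim X_i^t$, and then all of them update:
$$X^{t+1}_{is_i}\ \propto\ X^t_{is_i}\exp\big(\eta\,u_i(s_i,s^t_{-i})\big).\tag{Stochastic MWU}$$

**Definition.** The process *purifies* if, almost surely, for every $\epsilon>0$ the fraction of rounds $t<T$ in which $X^t$ is within $\epsilon$ of a pure profile tends to $1$. It *keeps mixing* if it is an irreducible, positive recurrent chain on a countable set of fully mixed profiles and, for some $\theta>0$,
$$\sup_t\ \mathbb E\Big[\big(\min_{i,s_i}X^t_{is_i}\big)^{-\theta}\Big]<\infty .$$

If the process keeps mixing, its empirical distribution converges almost surely to a stationary distribution that gives the boundary no mass.

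### 2.3 Markov Chain Basics

For a function $f$ of the state, $\Delta f$ denotes its change in one step. Its *drift* $\mathcal Lf$ is the expectation of $\Delta f$ given the current state. The letters $\kappa$ and $C$ denote small and large positive constants that may change from line to line. We set $\operatorname{sgn}0=+1$.

Stochastic MWU is a Feller chain on the compact set $\mathcal X$. Hence, almost surely, *every weak limit point of its empirical distributions is stationary*. This standard fact follows by applying the martingale strong law to $\Delta f-\mathcal Lf$ for a countable dense family of continuous $f$.

## 3 Two Agents Who Mix Forever

**Theorem 1.** *There are $\eta_0,C>0$ such that the following hold for every $0<\eta<\eta_0$.*

1. *In the tie-free game of Figure 1, stochastic MWU keeps mixing from every initial profile in a nonempty open set. This set lies within distance $C\eta$ of the uniform profile.*
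2. *There is a tie-free game, with payoffs within $C\eta$ of those of Figure 1, in which stochastic MWU keeps mixing from the uniform profile.*

The proof, in Appendix B, applies the recurrence criterion of Appendix A to the 3-dimensional chain constructed below.

Persistent mixing is costly. By telescoping the logarithm of the total weight, agent $i$'s regret after $T$ rounds is $\eta^{-1}\sum_{t<T}D_{KL}(X_i^t\|X_i^{t+1})+O(1)$. In a tie-free game that keeps mixing, this grows linearly by the ergodic theorem. The sublinear regret observed in the zero-sum simulations of [2] therefore does not extend to bimatrix games either.

### 3.1 The Dual-space Markov Chain

Agent 1 picks $j\in\{-5,-3,-1,1,3,5\}$ and agent 2 picks $(\sigma,\tau)\in\{\pm1\}^2$. The payoffs in Figure 1 are
$$u_1=j(2\sigma-\tau),\qquad u_2=-\sigma\xi_j-2\tau\zeta_j,\qquad \zeta_j=j/5,\qquad \xi_j=\zeta_j-d_j,$$
with $d=d^\circ:=(0,1,-2,-2,1,0)/20$. We also allow nearby vectors $d$ with $d_{\pm5}=0$.

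Let $X_1^0$ be proportional to a vector $m$ near $\mathbf 1$, and let $X_2^0$ be uniform. At all times,
$$X_{1j}\propto m_je^{jp},\qquad X_{2,(\sigma,\tau)}\propto e^{\sigma q+2\tau w},$$
where $z=(p,q,w)$ starts at $0$ and has increments
$$\Delta z=\eta\,(2\sigma-\tau,\ -\xi_j,\ -\zeta_j).$$
Given $z$, the variables $j,\sigma,\tau$ are independent. Bars denote conditional means. Thus $\bar\sigma=\tanh q$ and $\bar\tau=\tanh2w$, while $\bar\xi,\bar\zeta,\bar d$ are functions of $p$. The decisive parameter is
$$K(m,d)=\int_{-\infty}^{\infty}\bar d(p)\,dp .$$

Informally, the mechanism is as follows. Far from the origin the chain travels around large loops, along which $q-w$ and $|p|+2|q|-|w|$ are nearly constant. Suppose $q-w$ is large, and consider the turning point where $p=0$ and $q>0$. There the near-invariant
$$U=|p|+2|q|-|w|-2(q-w)$$
has the sign of $w$. In one loop, discretization raises $U$ by about $8\eta$ if $U\ll0$, but only by about $4\eta$ if $U\gg0$. Agent 1's four middle strategies lower it by about $4K$. So for $K\approx 3\eta/2$, the turning point is drawn to $w\approx0$ from both sides.

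At such a turn, $p$ moves most slowly near $p=0$, where $\bar d<0$. This lowers $q-w$ in every loop. Since $w$ stays near $0$ at the turn, the loop shrinks.

## 4 Mixing at Every Learning Rate

Let three agents choose $s_i\in\{\pm1\}$, with payoffs
$$u_1=s_1(\alpha s_2+\beta s_3),\qquad u_2=s_2(-\alpha s_1+\gamma s_3),\qquad u_3=s_3(\beta s_1+\gamma s_2).$$
Agents 1 and 2 play Matching Pennies, and each of them plays a coordination game with agent 3.

**Theorem 2.** *Let $\alpha>\beta>\gamma>0$ be rational. For every $\eta>0$ and every fully mixed initial profile, stochastic MWU keeps mixing if $\alpha<\beta+\gamma$ and purifies if $\alpha>\beta+\gamma$.*

The pure best responses are the same on both sides of the threshold: agent 1 matches agent 2, agent 2 mismatches agent 1, and agent 3 matches agent 1. Purification is therefore not determined by the best-response graph.

### 4.1 A Markov Chain in a Plane

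Define $y_i$ by $\mathbb E s_i=\tanh(\eta y_i)$. Then $y$ has increments
$$v(s)=(\alpha s_2+\beta s_3,\ -\alpha s_1+\gamma s_3,\ \beta s_1+\gamma s_2).$$
These generate a lattice $\Lambda$ in the plane $\gamma y_1-\beta y_2-\alpha y_3=0$. As $v(-s)=-v(s)$, the chain is irreducible on $\mathcal Y=y^0+\Lambda$. The energy
$$\mathcal H(y)=|y_1|+|y_2|-|y_3|$$
is at least $\kappa|y|-C$ on $\mathcal Y$, because $\alpha>\beta,\gamma$.

Far from the origin the agents switch actions in cyclic order. Appendix C shows that, on average, a switch by agent 1, 2 or 3 changes $\mathcal H$ by $\alpha-\beta$, $\alpha-\gamma$ or $-(\beta+\gamma)$, up to terms that cancel exactly over a loop. The sum of these three numbers is $2(\alpha-\beta-\gamma)$.

## 5 Pure Strategies When Agents Take Turns

In *sequential* stochastic MWU, agents $1,\dots,N$ update one after another in each round. Each update uses a fresh profile drawn from the current strategies.

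**Theorem 3.** *In every rational tie-free game, with any number of agents, sequential stochastic MWU purifies for every $\eta>0$ and every initial profile.*

The proof, in Appendix D, shows that the sequential chain is doubly stochastic in the dual space. This is a stochastic counterpart of the volume preservation of alternating gradient descent-ascent [1].

## 6 Conclusion

The purification theorem of [2] does not extend to general-sum games, even with two agents, distinct payoffs and a small learning rate. Simultaneous updating, which pushes zero-sum play outward, can also pull play inward.

Like zero-sum games, our examples form a null set among all games. We do not know whether simultaneous stochastic MWU purifies in almost every game. We also leave open the critical case $\alpha=\beta+\gamma$, and whether a single 2-agent game can keep mixing from every fully mixed start.

## Appendix A. A Criterion for Positive Recurrence

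Let $Z^t$ be an irreducible Markov chain with kernel $P$ and bounded increments on a translate $\mathcal Z$ of a lattice in $\mathbb R^3$. Let $\rho:\mathcal Z\to(0,3]$. In our applications $\rho$ is tiny unless some agent is switching actions.

**Lemma 4.** *Let $\ell_1,\ell_2$ be functions with bounded increments, and let $\ell=\max(\ell_1,\ell_2)$. Suppose that for all $z\in\mathcal Z$ and $n\in\{1,2\}$:*

- *(i) $\kappa|z|-C\le\ell(z)\le C|z|+C$;*
- *(ii) $|\mathcal L\ell_n|+\mathbb E(\Delta\ell_n)^2\le C\rho+Ce^{-\kappa|z|}$;*
- *(iii) either $\mathcal L\ell_n\le-\kappa\rho+Ce^{-\kappa|z|}$ or $\ell_n\le\ell-\kappa|z|+C$;*
- *(iv) $\mathbb P_z\big(\rho(Z^t)\ge\kappa,\ |Z^t|\ge\kappa|z|-C\big)\ge\kappa$ for some $t\le C(1+|z|)$.*

*Then the chain is positive recurrent, and $\sup_t\mathbb Ee^{\theta|Z^t|}<\infty$ for some $\theta>0$ and every initial state.*

*Proof.* Let $W=e^{\epsilon\ell_1}+e^{\epsilon\ell_2}$. For small $\epsilon>0$ the function $We^{-\kappa|z|}$ is bounded, and
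$$\mathcal Le^{\epsilon\ell_n}\le\epsilon e^{\epsilon\ell_n}\big(\mathcal L\ell_n+\epsilon\,\mathbb E(\Delta\ell_n)^2\big).$$
Under the first alternative in (iii), the right side is at most $-\kappa\rho e^{\epsilon\ell_n}+C$. Under the second, it is at most $C\rho We^{-\kappa|z|}+C$. For large $z$ the larger of $\ell_1,\ell_2$ satisfies the first alternative. Hence $\mathcal LW\le-\kappa\rho W+C$ everywhere, and summing gives
$$\sum_{t<T}\mathbb E(\rho W)(Z^t)\le CT.$$

By (i) and (iv), $P^t(\rho W)(z)\ge\kappa e^{\kappa|z|}$ for some $t\le C(1+|z|)$. So for small $\theta>0$,
$$e^{\theta|z|}\le C\sum_{t\ge0}(t+1)^{-3}P^t(\rho W)(z).$$
The last two displays give $\sum_{t<T}\mathbb Ee^{\theta|Z^t|}\le CT$. Some finite set is therefore visited with positive expected frequency, so the chain is positive recurrent. By Fatou's lemma its stationary law $\pi$ integrates $e^{\theta|z|}$. Finally, $\pi(z_0)P^t(z_0,\cdot)\le\pi$ for all $t$ and $z_0$. ∎

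**Lemma 5.** *Assign to each sign pattern a vector $v$ with no zero coordinate. Suppose that from $z$ the chain moves by the vector of its pattern with probability at least $\max\{\kappa,\,1-C\sum_ie^{-\kappa|z_i|}\}$. Let $Q$ be a function with $\kappa|z|-C\le Q(z)\le C|z|$ on $\mathcal Z$. Suppose that this move preserves $Q$ when it preserves the pattern, and that $\rho(z)\ge\kappa$ when it changes the pattern. Then (iv) holds.*

*Proof.* Repeat the move, stopping just before the pattern changes. Since $Q$ is constant along the way, this takes at most $C(1+|z|)$ steps. It ends at a point of norm at least $\kappa|z|-C$ where $\rho\ge\kappa$. The sums $\sum_te^{-\kappa|z_i+tv_i|}$ are bounded uniformly in $z$, so the probability of this path is bounded below. ∎

## Appendix B. Proof of Theorem 1

Assume that $(m,d)$ lies in a small fixed neighborhood of $(\mathbf 1,d^\circ)$ and that
$$K(m,d)=k\eta,\qquad 1.4\le k\le1.6.$$
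We verify (i)–(iv) for small $\eta$, and choose $(m,d)$ in B.5. Constants are independent of $\eta$ until B.4.

Put
$$a=\operatorname{sech}^2p,\qquad b=\operatorname{sech}^2q,\qquad c=\operatorname{sech}^22w,\qquad\rho=a+b+c,$$
$$\phi=2\bar\sigma-\bar\tau,\qquad\phi_2=\mathbb E(2\sigma-\tau)^2=\phi^2+4b+c.$$
Each of $a,b,c$ changes by a bounded factor in one step. The profile $(5\operatorname{sgn}p,\operatorname{sgn}q,\operatorname{sgn}w)$ is played with probability $1-O(\rho)$.

We have $\bar\zeta'=\operatorname{Cov}(\zeta_j,j)$ and $\bar\xi'=\operatorname{Cov}(\xi_j,j)$. Both lie between $\kappa a$ and $Ca$, since $\zeta_j$ and $\xi_j$ increase strictly in $j$. Also
$$\mathbb E\zeta_j^2=\bar\zeta^2+\bar\zeta'/5,$$
and each of $\mathbb E\xi_j^2$, $\bar\xi\bar\zeta$ and $\bar\zeta^2$ is $1+O(a)$.

Call a function *tame* if it is a smooth function of $(\tanh p,\bar\sigma,\bar\tau)\in[-1,1]^3$ and of $(m,d)$. The following rules bound all Taylor remainders below.

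- Differentiating a tame function in $p$, $q$ or $w$ produces a factor $a$, $b$ or $c$, respectively.
- A tame function that vanishes at $p=\pm\infty$ is $a$ times a tame function.
- A tame function that vanishes whenever $\bar\sigma,\bar\tau\in\{\pm1\}$ is $O(b+c)$.

### B.1 The Drift of $q-w$

For a small constant $\mu>0$, define the tame functions
$$B(p)=\int_{-\infty}^p\Big(\bar d-\frac K2\bar\zeta'\Big),\qquad h=\frac{\bar\sigma(1-\mu c)}{2-\bar\sigma\bar\tau},\qquad\Gamma=B'(1-\phi h)+B(\bar\xi h_q+\bar\zeta h_w).$$
Here $B(\pm\infty)=0$, and $\phi h=1$ whenever $\bar\sigma,\bar\tau\in\{\pm1\}$. Thus $\Gamma=O(ab+ac)$.

**Lemma 6.** *The constant $\mu$ and the neighborhood of $(\mathbf 1,d^\circ)$ can be chosen so that $\Gamma\le-\kappa ac+Cab$ for $q\ge0$. Moreover, $K(\mathbf 1,d^\circ)=0$.*

*Proof.* At $(\mathbf 1,d^\circ)$,
$$20\,\bar d=\frac{2\cosh2p-3}{4\cosh^22p-1}=\frac2{2\cosh2p+1}-\frac1{2\cosh2p-1}.$$
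The formula $\int_{\mathbb R}dp/(2\cosh2p+2\cos x)=x/(2\sin x)$, at $x=\pi/3$ and $x=2\pi/3$, gives $K=0$.

The even function $\bar d$ is negative at $0$ and changes sign once on $p>0$. So $B$ is odd and negative on $p>0$, and $B/a$ has nonzero limits at $\pm\infty$. Hence $B\bar\zeta/a<0$ on $[-\infty,\infty]\setminus\{0\}$, while $B'(0)<0$. By compactness, $\mu B'+B\bar\zeta/5\le-\kappa a$ for each sufficiently small fixed $\mu$.

At $\bar\sigma=1$ we have $h_q=0$ and $1-\phi h=\mu c$. We also have $h_w=2c\big((2-\bar\tau)^{-2}+O(\mu)\big)\ge c/5$. So there $\Gamma/(ac)$ is a continuous, strictly negative function of $(\tanh p,\bar\tau)\in[-1,1]^2$. This persists for nearby $(m,d)$. For $q\geq0$, replacing $\bar\sigma$ by $1$ changes $\Gamma$ by $O(ab)$. ∎

Let $D=Bh-\frac\eta2B'$ and $S=q-w-D$. Taylor's formula gives
$$\mathcal LD=\eta(B'-\Gamma)+\tfrac{\eta^2}2(\phi_2h-\phi)B''+O(\eta^2ab+\eta^2ac+\eta^3\rho).$$
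The middle term is itself $O(\eta^2ab+\eta^2ac)$. Since $\mathcal L(q-w)=\eta\bar d$, we obtain
$$\mathcal LS=\eta\Gamma+\tfrac k2\eta^2\bar\zeta'+O(\eta^2ab+\eta^2ac+\eta^3\rho).\tag{1}$$

### B.2 The Drift of the Energy

Let
$$H=\int_0^p\bar\zeta+2\log\cosh q-\tfrac12\log\cosh2w=|p|+2|q|-|w|+O(1).$$
Then
$$\mathcal LH=2\eta\bar\sigma\bar d+\eta^2\Big[\big(\tfrac{\phi_2}2-\tfrac c5\big)\bar\zeta'+b-\bar\zeta^2c\Big]+O(\eta^2ab+\eta^3\rho).$$
For constants $\gamma,\nu,\varepsilon$, put $n=\nu+\phi/2+\varepsilon(\bar\sigma+\bar\tau)$ and
$$f=H-2\bar\sigma D+\gamma S+\eta\bar\zeta n .$$
We have $\mathcal L(\bar\sigma D)=\bar\sigma\mathcal LD+O(\eta ab)$ and
$$\mathcal L(\eta\bar\zeta n)=\eta^2\big[\phi n\bar\zeta'-(1+\varepsilon)b+(1-2\varepsilon)\bar\zeta^2c\big]+O(\eta^2ab+\eta^3\rho).$$
Adding these, with $A=\phi_2/2+\phi n-c/5$, gives
$$\mathcal Lf=(2\bar\sigma+\gamma)\mathcal LS+\eta^2\big[A\bar\zeta'-\varepsilon b-2\varepsilon\bar\zeta^2c\big]+O(\eta ab+\eta^3\rho).\tag{2}$$
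Let $\lambda$ be the value of $k(\bar\sigma+\gamma/2)+A$ at $(\bar\sigma,\bar\tau)=(\operatorname{sgn}q,\operatorname{sgn}w)$. By (1) and (2),
$$\mathcal Lf=(2\bar\sigma+\gamma)\eta\Gamma+\eta^2\big[\lambda\bar\zeta'-\varepsilon b-2\varepsilon c\big]+O(\eta ab+\eta^2ac+\eta^3\rho).\tag{3}$$

We use three choices of $f$. The last four columns list $\lambda$ according to the signs of $(q,w)$.

| $f$ | $\gamma$ | $\nu$ | $\varepsilon$ | $(+,+)$ | $(+,-)$ | $(-,-)$ | $(-,+)$ |
|---|---|---|---|---|---|---|---|
| $U^+$ | $-2$ | $-1.5$ | $0.1$ | $-0.3$ | $4.5$ | $2.7-2k$ | $13.5-2k$ |
| $U^-$ | $-2$ | $-2.5$ | $-0.1$ | $-1.7$ | $1.5$ | $3.3-2k$ | $16.5-2k$ |
| $V$ | $2$ | $0$ | $-0.1$ | $0.8+2k$ | $9+2k$ | $0.8$ | $9$ |

With $U$ as in Section 3.1, we have $U^\pm=U+O(1)$ and $U^+-U^-=O(\eta)$. We also put $S^+=S-\eta\bar\zeta(\bar\sigma+\bar\tau)/10$.

Define the cones
$$\mathcal K_1=\{p=0,\ q\le0,\ w\ge0\},\qquad\mathcal K_2=\{p=w=0,\ q\ge0\}.$$
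Let $e_i=\exp(-\operatorname{dist}(z,\mathcal K_i))$ and $r=ac\,\mathbf 1_{q\ge0}$.

**Lemma 7.** *For all sufficiently small $\eta$,*
$$\begin{aligned}
\mathcal LS&\le-\kappa\eta r+C\eta^2\rho+C(ab+e_1),\\
\mathcal LU^+&\le-\kappa\eta^2\rho+C\eta^2\big(r+a\mathbf 1_{q\ge0,\,w<0}\big)+C(ab+e_1),\\
-\mathcal LU^-&\le-\kappa\eta^2\rho+C\eta^2\big(r+a\mathbf 1_{q\ge0,\,w\ge0}\big)+C(ab+e_1),\\
\mathcal LV&\ge\kappa\eta^2\rho-C(ab+e_2),\\
\mathcal LS^+&\ge\kappa\eta^2\rho-C(ab+ac).
\end{aligned}$$
*Each of these five functions $f$ satisfies $|\Delta f|\le C\eta$, $|\mathcal Lf|\le C\eta\rho$ and $\mathbb E(\Delta f)^2\le C\eta^2\rho$.*

*Proof.* For $q<0$, both $ac$ and $a\mathbf 1_{w\ge0}$ are $O(e_1)$. For $q\ge0$, we have $ac=O(e_2)$ and $(2\bar\sigma-2)\Gamma=O(ab)$. The first inequality now follows from (1) and Lemma 6. The second and third follow from (3) and the table, because $2.7-2k\le-0.1$ and $3.3-2k\ge0.1$. The fourth follows in the same way when $q\ge0$.

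For the fourth inequality with $q<0$, use (2). There $(2\bar\sigma+2)\mathcal LS=O(\eta ab+\eta^3\rho)$. Replacing $\bar\sigma$ by $-1$ in $A$ costs $O(\eta^2ab)$, and then $\phi^2\geq1$ and
$$A=\frac{\phi_2+\phi^2}2-\frac{(2+\bar\tau)(1-\bar\tau)}{10}-\frac c5\ge1-\frac9{40}-\frac15>\frac12.$$
It remains to note that $a+\bar\zeta^2c\ge\kappa(a+c)$.

For the fifth inequality, (1) gives
$$\mathcal LS^+=\eta^2\Big[\Big(\frac k2-\frac{\phi(\bar\sigma+\bar\tau)}{10}\Big)\bar\zeta'+\frac b{10}+\frac c5\Big]+O(ab+ac+\eta^3\rho).$$
The coefficient of $\bar\zeta'$ is at least $1/2$ when $\bar\sigma,\bar\tau\in\{\pm1\}$.

The bound on $|\mathcal Lf|$ follows from these expansions. The other two bounds follow from it, since $f$ is Lipschitz and $\Delta z$ has variance $O(\eta^2\rho)$. ∎

### B.3 Holding the Turning Point Near $w=0$

If a function $g$ satisfies $|g''|\le\theta|g'|$ with $\theta\le1$, then for the functions $f$ of Lemma 7,
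$$\big|\mathcal Lg(f)-g'(f)\mathcal Lf\big|\le C\theta\eta^2\rho\,|g'(f)|.\tag{4}$$
Fix $\theta\le1/2$ so small that $C\theta$ is less than half the constant $\kappa$ of Lemma 7. Take $g(x)=\theta^{-1}\log(1+e^{\theta x})$ and
$$M=g(U^+)+g(-U^-)=|U|+O(1).$$
The weights $g_+=g'(U^+)$ and $g_-=g'(-U^-)$ lie in $(0,1)$, and their sum is at least $1/2$ for small $\eta$.

We claim that for each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for $q\ge0$,
$$g_+\,a\mathbf 1_{w<0}+g_-\,a\mathbf 1_{w\ge0}\le\epsilon\rho+C_\epsilon r.\tag{5}$$
In this region $U=|p|+w$ for $w\ge0$, and $U=|p|-3|w|$ for $w<0$. Let $R$ be large and consider four cases.

- If $|w|\le R$, then $a\le C_Rr$.
- If $w>R$, then $g_-\le Ce^{-\theta R}$.
- If $w<-R$ and $|p|\le\frac52|w|$, then $g_+\le Ce^{-\theta R/2}$.
- If $w<-R$ and $|p|>\frac52|w|$, then $a\le4e^{-5|w|}\le4e^{-R}c$.

This proves (5). Lemma 7, (4), and (5) with $\epsilon$ small now give
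$$\mathcal LM\le-\kappa\eta^2\rho+C\eta^2r+C(ab+e_1).$$
Choose $L$, independent of $\eta$, so that $L\kappa\eta^2\rho$ is at least twice the term $C\eta^2\rho$ in the bound on $\mathcal LS$. For small $\eta$, the term $-\kappa\eta r$ in that bound absorbs $LC\eta^2r$. Therefore
$$\mathcal L(S+LM)\le-\kappa\eta^2\rho+C(ab+e_1).\tag{6}$$

### B.4 The Lyapunov Functions

Fix such an $\eta$. From now on constants may depend on it.

*The region $q<w$.* Let $g_*(x)=1/(1+e^{\theta x})$, which satisfies $|g_*''|\le\theta|g_*'|$. By (4) and Lemma 7,
$$\mathcal Lg_*(V)\le-\kappa|g_*'(V)|\rho+C(ab+e_2).$$
For $q<0$ we have $V=|p|-|w|-2w+O(1)$. Hence $|g_*'(V)|\ge\kappa e^{-\theta(|p|+3|w|)}\ge\kappa\sqrt{ac}$, and so $|g_*'(V)|\rho\ge\kappa ac$. For $q\ge0$ we have $ac=O(e_2)$. Thus, for large $L_1$,
$$\mathcal L\big(L_1g_*(V)-S^+\big)\le-\kappa\rho+C(ab+e_2).\tag{7}$$

*Removing the terms $ab$.* Let
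$$G=\int_0^p\bar\xi+2\log\cosh q-q\operatorname{sgn}w,\qquad J=e^{-\theta'G},$$
with $\theta'\le1/3$ small. Since $|p|+|q|-C\le G\le|p|+3|q|+C$, the function $J$ is bounded and $J\ge\kappa\sqrt{ab}$.

If $|w|\le|p|+|q|+1$, then $J$ and $\Delta J$ are $O(e^{-\kappa|z|})$. Otherwise $w$ keeps its sign for one step, and $\tau=\operatorname{sgn}w$ except with probability $O(e^{-\kappa|z|})$. Given this value of $\tau$, the first-order part of $\Delta G$ has mean
$$\eta\bar\xi(2\bar\sigma-\tau)-\eta(2\bar\sigma-\tau)\bar\xi=0$$
and variance $O(a+b)$. The remainder lies between $\kappa(a+b)$ and $C(a+b)$, because $\bar\xi'\ge\kappa a$ and neither $2\sigma-\tau$ nor $\xi_j$ vanishes. So for small $\theta'$, in both cases $J$ satisfies (ii) and
$$\mathcal LJ\le-\kappa J(a+b)+Ce^{-\kappa|z|}\le-\kappa ab+Ce^{-\kappa|z|}.\tag{8}$$

*Assembly.* Set
$$\ell_1=S+LM+L_3J,\qquad\ell_2=L_2\big(L_1g_*(V)-S^+\big)+L_3J.$$
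Up to bounded terms, these equal the positively homogeneous functions
$$(q-w)+L|U|\qquad\text{and}\qquad L_2(w-q).$$
Their maximum is positive unless $q=w$ and $U=0$, which forces $z=0$. This gives (i). Condition (ii) follows from Lemma 7, (4) and the estimates for $J$.

The first homogeneous function exceeds the second on $\mathcal K_2\setminus\{0\}$. Choose $L_2$ so large that the second exceeds the first on $\mathcal K_1\setminus\{0\}$. Then choose $L_3$ so large that (6)–(8) give
$$\mathcal L\ell_i\le-\kappa\rho+Ce_i+Ce^{-\kappa|z|}\qquad(i=1,2).$$
By homogeneity and compactness, $\ell_i\le\ell-\kappa|z|+C$ whenever $\operatorname{dist}(z,\mathcal K_i)\le\kappa|z|$. Elsewhere $e_i\le e^{-\kappa|z|}$. This gives (iii).

Condition (iv) follows from Lemma 5 with
$$v=\eta(2\operatorname{sgn}q-\operatorname{sgn}w,\,-\operatorname{sgn}p,\,-\operatorname{sgn}p),\qquad Q=|q-w|+|U|.$$

### B.5 Choosing the Parameters

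For part 1, take $d=d^\circ$, $m_{\pm3}=1+\epsilon$ and all other $m_j=1$. At $\epsilon=0$ we have $K=0$ and
$$\frac{\partial K}{\partial\epsilon}=\int\mathbb P(j=\pm3\mid p)\Big(\frac1{20}-\bar d(p)\Big)dp>0.$$
So some $\epsilon=O(\eta)$ gives $k=1.5$.

For part 2, take $m=\mathbf 1$ and raise $d_{\pm3}$ by $\epsilon$. Then $K$ is linear in $\epsilon$ with positive slope, so some rational $\epsilon=O(\eta)$ gives $k\in[1.4,1.6]$. The game remains tie-free for small $\eta$.

In both cases the increments are rational multiples of $\eta$, so they generate a lattice. Irreducibility follows as in [2]. Let agent 2 play uniformly, and let agent 1 play a symmetric, rational, fully mixed strategy $x$ with $x_1d_1+x_3d_3=0$. The mean increment is then zero, so the negative of each increment is a sum of increments.

Lemma 4 now applies. Since $\min_{i,s_i}X_{is_i}\ge\kappa e^{-C|z|}$, the process keeps mixing.

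For openness, keep $\eta,\ell_1,\ell_2$ fixed and multiply the initial weights of both agents by arbitrary factors in $[1-\epsilon',1+\epsilon']$. The process is still described by $z$, with the same set of increments. All profiles but one have total probability $O(\rho)$, so the law of $\Delta z$ changes by $O(\epsilon'\rho)$ in total variation. Conditions (i)–(iv) therefore persist for small $\epsilon'$. ∎

## Appendix C. Proof of Theorem 2

Outside a bounded set, the lines $y_i=0$ cut the plane of $\mathcal Y$ into six sectors. In cyclic order their sign patterns are
$$s^0=(-,+,-),\quad s^1=(+,+,-),\quad s^2=(+,+,+),\quad s^{k+3}=-s^k\qquad(k\in\mathbb Z/6).$$
Let $v^k=v(s^k)$. These vectors generate $\Lambda$, since $v$ is linear and $(+,-,-)=s^1-s^2+s^3$. In sector $k$, the energy $\mathcal H$ agrees with the linear form
$$\mathcal H_k(y)=\sum_i\varepsilon_is_i^ky_i,\qquad\varepsilon=(1,1,-1),$$
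and $\mathcal H_k(v^k)=0$.

*Wall $k$* separates sectors $k$ and $k+1$. Let $i$ be the agent who switches there, and let $x=s_i^{k+1}y_i$. Both $v^k$ and $v^{k+1}$ increase $x$ by the same amount $\omega_i$, where
$$\omega_1=\alpha-\beta,\qquad\omega_2=\alpha-\gamma,\qquad\omega_3=\beta+\gamma.$$

### C.1 Crossing One Wall

Write $\omega=\omega_i$ and $\psi(x)=(1+\tanh\eta x)/2$. The *wall chain* moves by $v^{k+1}$ with probability $\psi(x)$ and by $v^k$ otherwise. It is the true chain with the other two agents frozen.

The strip $\Sigma_k=\{y\in\mathcal Y:0\le x<\omega\}$ meets each coset of $\mathbb Zv^k$, and each coset of $\mathbb Zv^{k+1}$, exactly once. For $y\in\Sigma_k$, a *passage* enters along $y+\mathbb Zv^k$ and makes independent choices at all positions $x+n\omega$, $n\in\mathbb Z$. Let $N_-$ count the choices of $v^{k+1}$ with $n<0$, and let $N_+$ count the choices of $v^k$ with $n\ge0$. Both have finite mean. The passage exits along
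$$y+(N_+-N_-)(v^k-v^{k+1})+\mathbb Zv^{k+1}.\tag{9}$$

Its *gain* is the value of $\mathcal H_{k+1}$ on the exit line minus the value of $\mathcal H_k$ on the entry line. Since $\mathcal H_{k+1}-\mathcal H_k=2\varepsilon_ix$, the gain is $2\varepsilon_i\big(x+\omega(N_+-N_-)\big)$. Its mean is $\varepsilon_i(\omega+r_i(x))$, where
$$r_i(x)=2x-\omega\tanh\eta x+2\omega\sum_{n\ge1}\big(\psi(-x-n\omega)-\psi(x-n\omega)\big).$$
The function $r_i$ is odd. It is also $\omega$-periodic, because $\psi(x)+\psi(-x)=1$.

### C.2 Averaging over the Lattice

The set $\{\mathcal H=1\}$ in the span of $\Lambda$ is a hexagon with rational vertices and with sides parallel to the $v^k$. Scaling it gives nonzero vectors $D_k\in\Lambda$, parallel to wall $k$, such that $D_k-D_{k-1}\in\mathbb Zv^k$. Define the finite sets
$$\Omega_k=\mathcal Y/(\mathbb Zv^k+\mathbb ZD_k)=\mathcal Y/(\mathbb Zv^k+\mathbb ZD_{k-1}).$$
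Both $\Omega_k$ and $\Omega_{k+1}$ are identified with $\Sigma_k/\mathbb ZD_k$. By (9), a passage acts on this set by a random translation that preserves $x$ and whose law depends only on $x$. So passages define a Markov chain on $\bigsqcup_k\Omega_k$, and the uniform law is stationary.

This chain is irreducible. Indeed, it has no transient states, so every communicating class is closed. Lift a class to sets $\mathcal C_k\subseteq\mathcal Y$. As $N_+-N_-$ takes every integer value, $\mathcal C_k$ and $\mathcal C_{k+1}$ have the same intersection with $\Sigma_k$, and this intersection is invariant under $v^k-v^{k+1}$. Hence $\mathcal C_k=\mathcal C_{k+1}$. The common set is invariant under every $v^k$, so it is $\mathcal Y$.

Under the uniform law on $\Omega_k$, the residue $y_i\bmod\omega_i$ is uniform over the values it takes on $\mathcal Y$. Walls $k$ and $k+3$ have the same agent $i$ and opposite coordinates $x$. Since $r_i$ is odd and periodic, its contributions at these two walls cancel. The stationary mean gain per passage is therefore
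$$\delta=\tfrac13(\omega_1+\omega_2-\omega_3)=\tfrac23(\alpha-\beta-\gamma).$$
Solving the Poisson equation of this finite irreducible chain gives functions $F_k=\mathcal H_k+O(1)$, constant on cosets of $\mathbb Zv^k$, such that every passage satisfies
$$\mathbb EF_{k+1}(\text{exit line})=F_k(\text{entry line})+\delta.\tag{10}$$

### C.3 The Lyapunov Function

Let $f_k(y)$ be the expected value of $F_{k+1}$ on the final line of the wall chain started at $y$. Then $f_k$ has zero drift under the wall chain. The expected number of choices counted by $N_\pm$ at distance at least $|x|$ from the wall is $O(e^{-2\eta|x|})$, and each changes $F_{k+1}$ by a bounded amount. With (10), this gives
$$f_k=F_{k+1}+O(e^{-2\eta x})\quad(x\ge0),\qquad f_k=F_k+\delta+O(e^{-2\eta|x|})\quad(x\le0).\tag{11}$$

For large $y$, let $k$ be whichever of the two walls bounding its sector has the smaller $|x|$. For a small $\nu>0$, set
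$$\ell(y)=f_k(y)-\frac{\delta}{1+e^{\nu x}},\qquad\rho(y)=e^{-\nu|x|}.$$
On the remaining finite set put $\ell=0$ and $\rho=1$. Then $\ell=\mathcal H+O(1)$.

The two coordinates other than $y_i$ have size at least $\kappa|y|-C$. So a true step agrees with a step of the wall chain except with probability $O(e^{-\kappa|y|})$. If the selected wall does not change, the second term of $\ell$ changes by $\delta$ times a positive quantity of order $\rho$.

If the selected wall does change, then $y$ lies deep inside a sector, say sector $k$. By (11), up to an error $O(e^{-\kappa|y|})$, the step $v^k$ takes $\ell$ from $F_k-\delta/(1+e^{\nu|x|})$ to $F_k+\delta/(1+e^{\nu|x'|})$, where $|x'|=|x|+O(1)$. This change is again $\delta$ times a positive quantity of order $\rho$.

The exponent $\kappa$ in these errors does not depend on $\nu$. Take $\nu<\min(\kappa,2\eta)$. Then, for $\delta\ne0$ and outside a finite set,
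$$\kappa\rho\le\mathcal L\ell/\delta\le C\rho,\qquad\mathbb E(\Delta\ell)^2\le C\rho,$$
where the second bound also uses (11).

*Case $\alpha<\beta+\gamma$.* Here $\delta<0$. Apply Lemma 4 with $\ell_1=\ell_2=\ell$, using Lemma 5 with $Q=\mathcal H$. The process keeps mixing.

*Case $\alpha>\beta+\gamma$.* Here $\delta>0$. For small $\epsilon>0$, the positive function $e^{-\epsilon\ell}$ has nonpositive drift outside a finite set and tends to $0$ at infinity. By optional stopping the chain is transient, so $|y^t|\to\infty$ almost surely.

At least two coordinates of $y$ have size $\kappa|y|-C$ or more. Hence every limit point of the empirical distributions is carried by the edges of the cube $\mathcal X$, and by Section 2.3 it is stationary. On an open edge, the one finite coordinate moves by the same nonzero amount in every round, so a stationary law gives that edge no mass. The process purifies. ∎

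## Appendix D. Proof of Theorem 3

The sequential chain is Feller, so the argument of Section 2.3 applies. It suffices to show that no stationary law charges the relative interior of a face of $\mathcal X$ of positive dimension.

Suppose one does. The relative interiors of faces are invariant, so we may assume that the law is carried by one of them. Use as coordinates $y_i$ the logarithms of the ratios of agent $i$'s probabilities to that of a reference strategy in the face. By rationality, all increments lie in a product lattice $\Lambda$. Conditioning on the invariant quantity $y\bmod\Lambda$ gives a stationary probability $\pi$ on a single coset of $\Lambda$.

Agent $i$'s update translates $y_i$ by a random vector whose law depends only on $y_{-i}$. Its kernel is therefore doubly stochastic on the coset, and so is the kernel $P$ of a full round.

Let $\mathcal M$ be the finite nonempty set on which $\pi$ attains its maximum. For $y\in\mathcal M$,
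$$\pi(y)=\sum_{y'}\pi(y')P(y',y)\qquad\text{and}\qquad\sum_{y'}P(y',y)=1.$$
So every $y'$ with $P(y',y)>0$ lies in $\mathcal M$.

Fix a pure profile $s$ in the face. From every state there is a positive probability that all $N$ draws of a round equal $s$. Such a round translates $y$ by a fixed vector $v$. Since the game is tie-free and some agent has two strategies in the face, $v\ne0$. Thus $\mathcal M-v\subseteq\mathcal M$, which is impossible for a finite nonempty set. ∎
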